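# Local Stackelberg Equilibria Can Be as Hard to Learn from Fictitious Play as Global Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal with $m$ actions plays repeatedly against a fictitious-play agent with $n$ actions and unknown utilities. Ananthakrishnan, Dagan and Yang proposed $(\varepsilon,\delta)$-local Stackelberg equilibria as a tractable substitute for global ones. Fix $\varepsilon\le 1/10$ and $\delta\le1$, and let $m$ be $3$ or a fixed even number at least $4$. We show that the local and the global problem both take $(1/R)^{\Theta(n^{m/2-1})}$ rounds, for large $n$, small $R$, and utilities with a suitable polynomially bounded denominator. Here every best response can be induced by a strategy whose probabilities are all at least $R$. When $m$ grows, the local problem needs $2^{2^{\Omega(m)}}$ rounds with $n=O(m)$, even under sufficiently small inverse-polynomial Gaussian noise. Shrinking the radius does not give a polynomial bound either: for $\varepsilon=1/400$ and $m=O(n^2)$, one family of games requires $2^{\Omega(n)}$ rounds for all $\delta\in(0,1]$ at once.

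## 1 Introduction

A principal who does not know an agent's utilities can try to learn them from his responses. This is slow if the agent responds to the average of all her past play, because each new experiment has to outweigh the earlier ones. How many rounds does she need to find a good commitment?

Brown, Schneider and Vodrahalli [BSV23] simulate best-response queries against a learning agent at a cost exponential in the number of queries. They also show that learning a Stackelberg strategy from a mean-based agent can take $2^{\Omega(m)}$ rounds.

Ananthakrishnan, Dagan and Yang [ADY25] therefore relax the goal to an $(\varepsilon,\delta)$-local Stackelberg equilibrium (LSE), at which no move of length at most $\delta$ gains more than $\varepsilon\delta$. Their algorithm keeps successive queries close together. Their Theorem 3.1 states the bound
$$\mathrm{poly}(m,n,1/R,\log(1/\underline\sigma))\cdot\exp(1/(\varepsilon\delta)),\tag{1}$$
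where $\underline\sigma$ measures general position, and they describe it as a polynomial-time approximation scheme (PTAS). They also prove an $e^{\Omega(1/\varepsilon)}$ lower bound against fictitious play.

We ask how much can be gained from each of these two ideas, local goals and nearby queries.

### 1.1 Our contribution

All our lower bounds are against fictitious play, on games that satisfy the hypotheses of (1).

**A tight exponent.** Fix $\varepsilon\le1/10$ and $\delta\le1$, and let $m$ be $3$ or a fixed even number at least $4$. For large $n$, small $R$, and utilities with a suitable denominator $\mathrm{poly}(n/R)$, the optimal number of rounds is
$$(1/R)^{\Theta(n^{m/2-1})}$$
(Corollary 4.2). The upper bound finds a globally near-optimal strategy, so the local goal saves at most a constant factor in the exponent. Nearby queries do help. The hard games need $\Omega(n^{\lfloor m/2\rfloor})$ best-response queries, and for even $m$ the exponent is smaller than this by a factor of $n$. For odd $m\ge5$ our upper and lower exponents differ by a factor of $\sqrt n$, and we leave that gap open.

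**A doubly exponential lower bound.** For even $m$ and $n=3m/2+1$, the same local problem needs $2^{2^{\Omega(m)}}$ rounds. This survives Gaussian noise of a small inverse-polynomial size (Theorem 5.1). Hence (1) cannot hold as stated, with no restriction on $\delta$. The analysis of the polytope search in [ADY25] takes the radius to be $o(\underline\sigma^2/m^4)$, and we do not contradict (1) for such radii.

**No PTAS at any radius.** For $\varepsilon=1/400$, a family with $m=O(n^2)$ needs $2^{\Omega(n)}$ rounds whichever $\delta\in(0,1]$ the principal picks (Theorem 4.3). For small $\varepsilon$ and $\delta$, the same construction gives the lower bound $2^{\Omega(1/(\varepsilon\delta))}$ on games where no $\delta$-ball meets more than four best-response polytopes.

**Technical contributions.**

- **Distance in log-ratios.** The cost of moving the average is governed by ratios of probabilities. A hard game therefore stays hard when it is compressed into a tiny corner of the simplex, where a single $\delta$-ball contains every candidate optimum.
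- **Many separated vertices.** We hide a valuable response at one of $\Theta(n^{\lfloor m/2\rfloor})$ vertices whose log-ratios form a grid. The principal has to visit a constant fraction of them.
- **A short tour of all vertices.** The total length of the edges of the best-response subdivision is an integral of vertex counts of hyperplane sections. This lets us apply the Upper Bound Theorem in one dimension less.

### 1.2 Related Work

Learning a commitment from a best-response oracle goes back to Letchford, Conitzer and Munagala [LCM09]. Peng et al. [PSTZ19] prove an exponential query lower bound by hiding a small region, and we borrow this idea. Their algorithm and that of Bacchiocchi et al. [BBCMG24] certify a region by checking its vertices. These works count queries and do not charge for the distance between them.

The lower bounds of [BSV23, ADY25] use the fact that separated observations force the history to grow geometrically, and so do ours. Theorem 4.3 adapts the hidden path of [ADY25], which we confine to a corner and make valid at every radius. Our geometric tools are classical: Crofton's method of measuring length by counting crossings, McMullen's Upper Bound Theorem [McM70], and products of polygons as polytopes with many vertices.

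Su and Vlatakis-Gkaragkounis [SV26] prove computational hardness of optimizing against a learner whose utilities are known. Anagnostides et al. [APPS26] give a doubly exponential lower bound for fictitious play in multi-player potential games. Their bound concerns convergence in self-play, whereas ours concerns the information available to an arbitrary principal.

## 2 Model

The principal and the agent have utility matrices $U_1,U_2\in[0,1]^{m\times n}$. We write $\Delta$ for the principal's simplex, $u_b$ for column $b$ of $U_2$, and $u_b(x)=\langle u_b,x\rangle$. Logarithms are natural unless marked.

**Repeated games.** In round $t$ the principal picks $x^{(t)}\in\Delta$ and then sees the agent's simultaneous action. Her average strategy is $\bar x^{(t)}=\frac1t\sum_{s\le t}x^{(s)}$. She knows $U_1$ and the parameters below, but not $U_2$. She may randomize, and after $T$ rounds she outputs a strategy.

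### 2.1 Principal's Benchmarks

Let $\mathrm{BR}(x)=\arg\max_b u_b(x)$ and $f(x)=\max_{b\in\mathrm{BR}(x)}U_1(x,b)$. The Stackelberg value is $\max_\Delta f$.

**Definition 2.1** ([ADY25]). A strategy $x$ is an *$(\varepsilon,\delta)$-LSE* if $f(x')\le f(x)+\varepsilon\delta$ for all $x'\in\Delta$ with $\|x'-x\|_1\le\delta$.

Every strategy within $\varepsilon\delta$ of the Stackelberg value is an $(\varepsilon,\delta)$-LSE.

### 2.2 Agent's algorithm

*Fictitious play* begins with a fixed action. In round $t\ge2$ it plays the first action of $\mathrm{BR}(\bar x^{(t-1)})$ in a fixed order.

More generally, an agent is *mean-based with rate $\mu_t$* [BMSW18] if, in round $t$, each action that trails the best one by more than $\mu_t$ at $\bar x^{(t-1)}$ has probability at most $\mu_t$.

### 2.3 Geometric Interpretation

The *best-response polytope* of $b$ is $P_b=\{x\in\Delta:b\in\mathrm{BR}(x)\}$. Put $d=m-1$, and parametrize the interior of $\Delta$ by $w\in\mathbb R_{>0}^d$, with
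$$x(w)=\frac{(w,1)}{1+\sum_iw_i},\qquad \mathrm{dist}(w,w')=\sum_i\Big|\log\frac{w_i}{w'_i}\Big|.$$
The sets $P_b$ remain polyhedral in these coordinates. The metric $\mathrm{dist}$ is additive along line segments.

### 2.4 Our Assumptions

**Assumption 2.2** (Interior points). Every nonempty $P_b$ contains a point whose coordinates are all at least $R$.

**Assumption 2.3** (Finite precision). The entries of $U_2$ are multiples of $1/D$, for an integer $D$. Every action that is a best response somewhere is the unique best response somewhere.

**Assumption 2.4** (General position). For each $b$, form the matrix with rows $u_b-u_{b'}$ for $b'\ne b$, the all-ones vector, and the $m$ unit vectors. Each of its $m\times m$ submatrices has least singular value at least $\underline\sigma$.

Assumptions 2.2 and 2.4 are the hypotheses of (1). Our algorithm uses Assumptions 2.2 and 2.3. Our hard games satisfy all three, with every $P_b$ nonempty.

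## 3 Algorithm

In this section $m$ is fixed, and hidden constants may depend on $m$ and on the agent's rate. For a target accuracy $\eta$, put
$$\Gamma=\lceil1/(\eta R)\rceil,\qquad X=[1/\Gamma,\Gamma]^d,\qquad M=\lceil\sqrt n\rceil.$$

For an axis-parallel box $Y\subseteq X$, possibly of lower dimension, let $\mathcal C(Y)$ be the complex formed by the faces of the polytopes $P_b\cap Y$. Its graph of vertices and edges is connected. Our algorithm finds all vertices of $\mathcal C(X)$.

For $0\le j\le M$, let $\gamma_j$ be $\Gamma^{2j/M-1}$ rounded down to a multiple of $1/(\Gamma M)$. The *walls* $X\cap\{w_i=\gamma_j\}$ cut $X$ into $M^d$ closed *rooms*, each of diameter $O(\log\Gamma/M)$.

> **Algorithm 1.**
> 1. If $m$ is even, run $\mathsf{Explore}(X)$.
> 2. If $m$ is odd, run $\mathsf{Explore}(Y)$ on every wall $Y$. Then run $\mathsf{Complete}(Z)$ on every room $Z$, in an order in which consecutive rooms touch.
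> 3. Among the vertices $v$ found, return the strategy $x(v)$ that maximizes $f$.

**Theorem 3.1** (Upper bound). Fix $m\ge3$, and let the agent be mean-based with rate $O(t^{-a})$ for a constant $a>0$. Let $\eta,\zeta\in(0,1)$. Under Assumptions 2.2 and 2.3, with probability at least $1-\zeta$, Algorithm 1 returns $x$ with $f(x)\ge\max_\Delta f-\eta$ within
$$(D/\zeta)^{O(1)}\cdot\big(1/(\eta R)\big)^{O(n^{m/2-1})}$$
rounds.

We first convert distance travelled into rounds, and then bound the distance travelled by the two subroutines.

### 3.1 Querying through Average Strategies

**Lemma 3.2.** Let $w^1,\dots,w^Q$ be chosen adaptively, with $\sum_q\mathrm{dist}(w^q,w^{q+1})\le L$. After a burn-in of $t_0\ge1$ rounds, the principal can observe the agent's response to each average $x(w^q)$, using at most $(t_0+2Q)e^L$ rounds in total.

*Proof.* She plays $x(w^1)$ during the burn-in. Suppose the average at time $t$ is $x=x(w)$ and the next target is $x'=x(w')$. Put $\phi=\max_ix_i/x_i'\ge1$ and $t'=\lfloor\phi t\rfloor+1$. Then $(t'x'-tx)/(t'-t)$ lies in $\Delta$, and playing it until time $t'$ makes the average $x'$. One more round of $x'$ shows the response and leaves the average unchanged. The time is now at most $\phi t+2$.

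With $w_m=w'_m=1$, we have $\phi\le\max_{i,j}(w_i/w'_i)(w'_j/w_j)\le e^{\mathrm{dist}(w,w')}$. The claim follows by induction. ∎

Let $H=\max\{D,\Gamma^2M\}$. Consider the arrangement of all hyperplanes $\langle h,(w,1)\rangle=0$ with $h\in\{-H,\dots,H\}^m$. The principal knows this arrangement, and it contains every wall and every indifference hyperplane of the agent. Call its vertices in $X$ *nodes*. All vertices of $\mathcal C(X)$, and of $\mathcal C(Y)$ for walls $Y$, are nodes.

By Assumption 2.3, the best response is unique and constant on each open chamber of the arrangement. Moreover, each $P_b$ is the closure of the chambers with response $b$.

To *inspect* a node $v$, the principal queries one point in every chamber whose closure contains $v$. This reveals every $P_b$ in a neighborhood of $v$. In particular it reveals $\mathrm{BR}(x(v))$, whether $v$ is a vertex of a given $\mathcal C(Y)$, and the edges through $v$ together with their best responses.

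**Lemma 3.3.** Consider an adaptive walk in $X$ of length at most $L$ that inspects nodes along its way. With probability at least $1-\zeta$, it can be carried out correctly in $(nH/\zeta)^{O(1)}e^L$ rounds.

*Proof.* No node needs to be inspected twice, so the number of queries has an a priori bound $Q=H^{O(1)}$.

For a node $v$ and an adjacent chamber $C$, let $c$ be the barycenter of $d+1$ affinely independent vertices of $\overline C\cap[0,2\Gamma]^d$. We query $v+(c-v)/(8d\Gamma^2Q)$. This point lies in $C$, within distance $1/Q$ of $v$. The query sequence therefore has length at most $L+2$.

By Cramer's rule, each query point has a common denominator $H^{O(1)}$. Its best response thus leads every other action by at least $H^{-O(1)}$. After $t_0=(nH/\zeta)^{O(1)}$ rounds, $\mu_t$ is below both this gap and $\zeta/(nQ)$. A union bound and Lemma 3.2 finish the proof. ∎

### 3.2 Analysis of $\mathsf{Explore}$

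$\mathsf{Explore}(Y)$ runs depth-first search on the graph of $\mathcal C(Y)$, starting at a corner of $Y$. To follow an edge, it inspects the successive nodes in that direction until it reaches a vertex.

The search finds all vertices and their best responses. These determine every $P_b\cap Y$, which is the convex hull of the vertices where $b$ is a best response. The walk covers each edge twice.

**Lemma 3.4** (Total edge length). If $Y$ has dimension $j\ge1$, the edges of $\mathcal C(Y)$ have total length $O(n^{\lfloor j/2\rfloor}\log\Gamma)$.

*Proof.* By the Upper Bound Theorem [McM70], a polytope of fixed dimension $k$ with $F$ facets has $O(F^{\lfloor k/2\rfloor})$ faces. For a $k$-dimensional box $Y'$, the complex $\mathcal C(Y')$ is the projection of the lower faces of
$$\{(w,z):w\in Y',\ \max_b\langle u_b,(w,1)\rangle\le z\le z_0\},$$
where $z_0$ is large. This polytope has dimension $k+1$ and at most $n+2k+1$ facets. Hence
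$$\mathcal C(Y')\text{ has }O(n^{\lfloor(k+1)/2\rfloor})\text{ faces}.\tag{2}$$

Let $E_i(s)$ be the number of edges of $\mathcal C(Y)$ whose endpoints lie strictly on opposite sides of $\{w_i=s\}$. The total edge length equals
$$\sum_i\int_{1/\Gamma}^{\Gamma}E_i(s)\,\frac{ds}s .$$
The edges counted by $E_i(s)$ cross the hyperplane at distinct vertices of $\mathcal C(Y\cap\{w_i=s\})$. So (2) with $k=j-1$ gives $E_i(s)=O(n^{\lfloor j/2\rfloor})$. ∎

### 3.3 Analysis of $\mathsf{Complete}$

For odd $m$, following every edge would be too expensive. Once the walls have been explored, the principal can skip the edges that merely pass through a room. Call an edge of $\mathcal C(X)$ *active in $Z$* if it has an endpoint in the interior of $Z$.

**Lemma 3.5.** After exploring the walls, the principal knows every point and direction at which an edge active in $Z$ meets $\partial Z$.

*Proof.* Suppose an active edge meets $\partial Z$ at $p$, on a wall $Y$. The edge is not contained in $Y$, so it meets $Y$ only at $p$. Thus $p$ is a vertex of $\mathcal C(Y)$ and has been inspected.

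Conversely, consider any edge $e$ that enters the interior of $Z$ from an inspected point $p\in\partial Z$. The inspection gives its direction and an action $b$ that is a best response along it. Let $p'$ be the point where this ray leaves $Z$. As a face of $P_b\cap X$, the edge $e$ is the intersection of $P_b\cap X$ with its line. So $e$ is active in $Z$ exactly when $p'\notin P_b$. The principal knows whether this holds, because $p'$ lies on a wall. ∎

$\mathsf{Complete}(Z)$ follows these edges inward. From every vertex it finds inside $Z$, it follows each incident edge until that edge ends or reaches $\partial Z$.

Every vertex inside $Z$ is connected to a corner of $X$, so all of them are found. If $A_Z$ edges are active in $Z$, the subroutine makes $O(1+A_Z)$ straight moves, each of length $O(\log\Gamma/M)$.

*Proof of Theorem 3.1.* For even $m$, Lemma 3.4 with $j=m-1$ bounds the length of the walk by $O(n^{m/2-1}\log\Gamma)$.

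For odd $m$, each of the $O(M)$ walls costs $O(n^{(m-3)/2}\log\Gamma)$, including the trip to it. There are $O(n^{(m-1)/2})$ rooms. By (2) there are $O(n^{(m-1)/2})$ edges, each active in at most two rooms. The rooms therefore cost $O(n^{(m-1)/2}\log\Gamma/M)$, and the total is again $O(n^{m/2-1}\log\Gamma)$. Lemma 3.3 now gives the round bound.

In both cases all vertices of $\mathcal C(X)$ are found, so the output maximizes $f$ over $x(X)$. Let $(x^*,b)$ attain the Stackelberg value, and let $x_b$ be the point given by Assumption 2.2. Then $(1-\eta)x^*+\eta x_b$ lies in $P_b\cap x(X)$, and it loses at most $\eta$. ∎

## 4 Lower bounds

**Theorem 4.1** (Fixed radius). Let $m\ge3$ and $N\ge2$ be integers, and let $r\in(0,1/4]$, $\delta\in(0,1]$ and $\varepsilon\in(0,1/10]$. Put
$$R=\frac{r\delta}{768m},\qquad\tau=\frac{\delta r^3}{3072m^3N^2},\qquad (n,K)=\begin{cases}\big((N+1)^2+1,\ N^2\big)&m=3,\\ \big(\lceil m/2\rceil(N+1)+1,\ N^{\lfloor m/2\rfloor}\big)&m\ge4.\end{cases}$$
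For every integer $D\ge32Kmn(m+n)^m/\tau$, there are $K$ games of size $m\times n$ with a common $U_1$ such that:

1. Each game satisfies Assumptions 2.2–2.4, with $\underline\sigma=(mD)^{-m}$.
2. Suppose a principal faces fictitious play in a uniformly random one of these games, and outputs an $(\varepsilon,\delta)$-LSE after $T$ rounds with probability at least $1/2$. Then
$$T\ge R\cdot(1/r)^{(K-4)/(4mN)}.\tag{3}$$
3. Part 2 remains true if a common matrix with entries of magnitude at most $\tau/32$ is added to all $K$ agent matrices.

The proof is in Appendix A.2. For even $m$, we pair the coordinates and give each pair $N$ geometrically spaced ratios at which the agent switches actions. Choosing one ratio per pair specifies a vertex, and a hidden action is a best response only near one such vertex. We place all these vertices close to a corner of $\Delta$ and tilt the principal's utility toward that corner. Then every LSE lies in the hidden polytope.

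**Corollary 4.2.** Fix $\varepsilon\in(0,1/10]$ and $\delta\in(0,1]$. Consider principals who succeed with probability at least $2/3$ against fictitious play.

**(a)** Fix $m\ge3$. There is a constant $C$ for which the following holds. Let $n\ge C$, $R\le1/C$ and $D=\lceil(n/R)^C\rceil$, and consider games with at most $n$ agent actions that satisfy Assumptions 2.2 and 2.3. If $m=3$ or $m$ is even, the optimal worst-case number of rounds is
$$(1/R)^{\Theta(n^{m/2-1})},$$
both for finding an $(\varepsilon,\delta)$-LSE and for coming within $\varepsilon\delta$ of the Stackelberg value. If $m\ge5$ is odd, the exponent lies between $\Omega(n^{(m-3)/2})$ and $O(n^{m/2-1})$.

**(b)** For even $m$ and $n=3m/2+1$, finding an $(\varepsilon,\delta)$-LSE requires $2^{2^{\Omega(m)}}$ rounds, on games with $1/R=O(m)$ and $\log(1/\underline\sigma)=O(m^2\log m)$.

*Proof.* (a) The upper bound is Theorem 3.1 with $\eta=\varepsilon\delta$. For the lower bound, take $r=768mR/\delta$, which is at most $\sqrt R$ for small $R$. Take the largest $N$ that needs at most $n$ actions. Then $K/N$ is $\Theta(\sqrt n)$ for $m=3$ and $\Theta(n^{\lfloor m/2\rfloor-1})$ for $m\ge4$. The required denominator is polynomial in $n/R$, so (3) applies.

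(b) Take $N=2$, $r=1/4$ and the smallest admissible $D$. Then (3) reads $T\ge\frac{\delta}{3072m}\,2^{(2^{m/2}-4)/(4m)}$. ∎

These games pack many vertices into one $\delta$-ball. The next family does not rely on that.

**Theorem 4.3** (Every radius). Let $\varepsilon\in(0,1/400]$ and $n\ge4$. There is a distribution over $m\times n$ games with $m=O(n^2)$ and a common $U_1$ such that:

1. Each game satisfies Assumptions 2.2–2.4, with $1/R$, $\log D$ and $\log(1/\underline\sigma)$ polynomial in $n$.
2. No $\ell_1$-ball of radius $\min\{1/40,\,1/(20000\,\varepsilon n)\}$ meets more than four best-response polytopes.
3. Suppose a principal faces fictitious play for $T$ rounds, and with probability at least $1/2$ her output is an $(\varepsilon,\delta)$-LSE for some $\delta\in(0,1]$. Then $T\ge2^{n/8}/(40n)$.

The proof is in Appendix A.3. Taking $\varepsilon=1/400$ rules out a PTAS for every choice of radius in $(0,1]$. Alternatively, for $\delta\le1/40$ and small $\varepsilon\delta$, take $n=\lfloor1/(20000\,\varepsilon\delta)\rfloor$. This gives the bound $2^{\Omega(1/(\varepsilon\delta))}$ with at most four polytopes per $\delta$-ball.

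## 5 Smoothed analysis

**Theorem 5.1.** In the random game of Theorem 4.1, add independent $\mathcal N(0,\nu^2)$ noise to every entry of $U_2$, where
$$\nu\le\frac{\tau}{32\sqrt{2\log(12mn)}}.$$
Then (3) holds for every principal who outputs an $(\varepsilon,\delta)$-LSE of the perturbed game with probability at least $2/3$. In particular, the round bound of Corollary 4.2(b) holds for some $\nu=\Theta\big(\delta/(m^3\sqrt{\log m})\big)$.

*Proof.* By the Gaussian tail bound, some noise entry exceeds $\tau/32$ in magnitude with probability at most $2mn/(12mn)=1/6$. So there is a noise matrix with entries of magnitude at most $\tau/32$, conditional on which the principal succeeds with probability at least $1/2$. Apply part 3 of Theorem 4.1. ∎

## References

- [ADY25] N. Ananthakrishnan, Y. Dagan, K. Yang. Learning local Stackelberg equilibria from repeated interactions with a learning agent. arXiv:2510.22471.
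- [APPS26] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.
- [BBCMG24] F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, N. Gatti. The sample complexity of Stackelberg games. arXiv:2405.06977.
- [BMSW18] M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. EC 2018.
- [BSV23] W. Brown, J. Schneider, K. Vodrahalli. Is learning in games good for the learners? arXiv:2305.19496.
- [LCM09] J. Letchford, V. Conitzer, K. Munagala. Learning and approximating the optimal strategy to commit to. SAGT 2009.
- [McM70] P. McMullen. The maximum numbers of faces of a convex polytope. Mathematika 17, 1970.
- [PSTZ19] B. Peng, W. Shen, P. Tang, S. Zuo. Learning optimal strategies to commit to. AAAI 2019.
- [SV26] Y. Su, E.-V. Vlatakis-Gkaragkounis. The complexity of strategizing against no-regret learners: pure when it is easy, hard even when mixed. arXiv:2610.36261.

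## A Full proofs of results

### A.1 Rounding into general position

**Lemma A.1.** Let $\mathcal U$ be a finite family of $m\times n$ matrices with entries in $[\kappa,1-\kappa]$, where $\kappa>0$. Let $D\ge|\mathcal U|\,mn(m+n)^m/\kappa$ be an integer. There is a single integer matrix $E$ such that, for every $U\in\mathcal U$, the matrix $(\lfloor DU\rfloor+E)/D$ is entrywise within $\kappa$ of $U$ and satisfies Assumption 2.4 with $\underline\sigma=(mD)^{-m}$.

*Proof.* Draw the entries of $E$ independently and uniformly from $\{0,\dots,\lfloor\kappa D\rfloor\}$. Closeness to $U$ is immediate.

There are at most $|\mathcal U|\,n(m+n)^m$ determinants to consider, each a polynomial in $E$ of degree at most $m$. None is identically zero. Indeed, the rows $u_b-u_{b'}$ can be varied freely, and any $m$ of the $m+1$ constant rows are linearly independent. By the Schwartz–Zippel lemma, each determinant vanishes with probability less than $m/(\kappa D)$. So for some $E$ none vanishes.

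Each submatrix then has determinant at least $D^{-m}$ in magnitude and operator norm at most $m$. This gives the bound on its least singular value. ∎

Each rounded column depends only on its index and on the corresponding original column.

### A.2 Proof of Theorem 4.1

**The construction.** Split the $m$ coordinates into $\lfloor m/2\rfloor$ *blocks* of size two, except that one block has size three when $m$ is odd. Each block has one *anchor*, and coordinate $1$ is an anchor. The other coordinates are *dials*, and $a(i)$ denotes the anchor of dial $i$. Give each dial the resolution $N_i=N$, with one exception: for odd $m\ge5$, one dial of the three-element block has $N_i=1$.

Put $\rho=\delta/(48m)$, so that $\tau=\rho r^3/(64m^2N^2)$ and $R=r\rho/16$. Define
$$\xi=(\rho x_1,x_2,\dots,x_m),\qquad s_j=r^{j/N},\qquad\theta_j=\frac{s_{j-1}+s_j}2,\qquad\lambda=\frac{\log(1/r)}{2N}\ge\frac1{2N}.$$
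For $1\le j\le N$ we have $s_{j-1}-s_j\ge2\lambda s_j\ge r/N$. Consecutive values of $\log\theta_j$ differ by $2\lambda$.

A *base action* $b=(B,k)$ consists of a block $B$ and an index $k_i\in\{0,\dots,N_i\}$ for each dial $i\in B$. The agent's ideal utility is an average over the one or two dials of $B$:
$$u_b(x)=\operatorname*{avg}_{i}\big[2s_{k_i}\xi_i+(1-s_{k_i}^2)\xi_{a(i)}\big].$$
If $\xi_i=q_i\xi_{a(i)}$, the bracket equals
$$\xi_{a(i)}\big(1+q_i^2-(q_i-s_{k_i})^2\big).\tag{4}$$
Let $g(x)$ be the largest ideal utility of a base action.

The games are indexed by vectors $J=(j_i)$, with $j_i\in\{1,\dots,N_i\}$ for each dial. There are $K$ such vectors. Let $\mathcal B_J$ be the set of base actions $(B,k)$ with $k_i\in\{j_i-1,j_i\}$ for all dials of $B$. It has $m$ or $m+1$ elements. Game $J$ has one further action $*$, with
$$u_*(x)=\tau+\operatorname*{avg}_{b\in\mathcal B_J}u_b(x).$$
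This makes $n$ actions. The principal receives $x_1/2$ from every base action and $1$ from $*$.

Rescale the agent's utilities by $u\mapsto(1+u)/4$, and apply Lemma A.1 with $\kappa=\tau/32$. We argue in the original scale. There the rounding and the perturbation of part 3 together change each entry by at most $\tau/4$, and the base columns do not depend on $J$. Below, $u_b$ and $g$ are ideal utilities, while $\mathrm{BR}$, $P_b$ and $f$ refer to the actual game.

Let $W_J$ be the set of $x\in\Delta$ whose coordinates are all at least $R$ and that satisfy
$$\big|\log(\xi_i/\xi_{a(i)})-\log\theta_{j_i}\big|\le\lambda/2\quad\text{for every dial }i.$$
Points in different sets $W_J$ differ by at least $\lambda$ in some $\log(x_i/x_{a(i)})$. In particular, these sets are disjoint.

**Lemma A.2** (The hidden polytope is small). In game $J$, every $x\in P_*$ lies in $W_J$ and has $x_1\ge1-\delta/4$.

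*Proof.* Write $g=g(x)$. In each block, the action with $k_i=N_i$ gives every coordinate of $\xi$ in that block a coefficient of at least $r$. Some coordinate of $\xi$ is at least $\rho/m$, so $g\ge r\rho/m$.

Since $x\in P_*$, we have $u_*(x)\ge g-\tau/2$. The nonnegative numbers $g-u_b(x)$, for $b\in\mathcal B_J$, therefore average at most $3\tau/2$. So each satisfies
$$g-u_b(x)\le\tfrac32(m+1)\tau\le2m\tau\le\frac{gr^2}{32N^2}.\tag{5}$$

Compare two actions of $\mathcal B_J$ that differ only at dial $i$. Their utilities differ in magnitude by at least $(s_{j_i-1}-s_{j_i})\,|\xi_i-\theta_{j_i}\xi_{a(i)}|$. By (5),
$$|\xi_i-\theta_{j_i}\xi_{a(i)}|\le\frac{gr}{32N}.\tag{6}$$

Now take a block $B$ with anchor $a$, and put $c_B=\operatorname{avg}_i(1+s_{j_i-1}s_{j_i})\in[1,2]$. The actions of $\mathcal B_J$ in this block have average utility
$$c_B\,\xi_a+\operatorname*{avg}_i\,2\theta_{j_i}(\xi_i-\theta_{j_i}\xi_a).$$
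By (5) and (6), $c_B\xi_a\in[g/2,3g/2]$, and hence $\xi_a\in[g/4,3g/2]$.

Dividing (6) by $\xi_a$ gives $|\xi_i/\xi_a-\theta_{j_i}|\le r/(8N)\le\theta_{j_i}/(8N)$. The logarithms therefore differ by at most $1/(4N)\le\lambda/2$. It also follows that all coordinates of $\xi$ lie in $[rg/8,3g]$.

Coordinate $1$ is an anchor, so $g\le4\xi_1\le4\rho$. Thus $1-x_1\le12m\rho=\delta/4$. In turn $g\ge\frac23\rho x_1\ge\rho/2$, so all coordinates of $x$ are at least $r\rho/16=R$. ∎

**Lemma A.3.** Every action is the unique best response at some point whose coordinates are all at least $R$.

*Proof.* For $*$, take $\xi$ proportional to the vector with $\xi_a=1/c_B$ and $\xi_i=\theta_{j_i}\xi_a$ in each block $B$. By (4), every action of $\mathcal B_J$ attains $g$ there. So $*$ leads by at least $\tau/2$ in the actual game. Lemma A.2 gives the bound on the coordinates.

For $b=(B,k)$, start from the vector that is $1$ at the anchor of $B$, $s_{k_i}$ at its dials, and $1/4$ elsewhere. By (4), $b$ has utility at least $1$ there. It leads the other actions of its block by at least $r^2/(2N^2)$, and actions of other blocks have utility at most $1/2$.

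Normalizing this vector so that $x\in\Delta$ divides it by at most $1/\rho+m\le2/\rho$. All coordinates of $x$ are then at least $r\rho/2$, and $b$ leads every other base action by at least $\rho r^2/(4N^2)\ge4\tau$. At least half of the actions in $\mathcal B_J$ differ from $b$, so $u_*(x)\le u_b(x)-\tau$. These leads survive the perturbation. ∎

Lemmas A.1 and A.3 prove part 1.

**Lemma A.4.** Every $(\varepsilon,\delta)$-LSE of game $J$ lies in $P_*$.

*Proof.* Let $x\notin P_*$, so that $f(x)=x_1/2$. If $x_1\le1-\delta/4$, move mass $\delta/4$ to coordinate $1$. This move has length $\delta/2$ and gains at least $\delta/8>\varepsilon\delta$.

Otherwise $x$ is within $\delta/2$ of the first unit vector. By Lemma A.2, so is every point of the nonempty set $P_*$. Moving to such a point gains at least $1/2$. ∎

**Counting rounds.** Fix the principal's random seed. Run her for $T$ rounds against an agent who makes the usual first move and afterwards ignores $*$. This *reference run* does not depend on $J$. Suppose its averages visit $V$ of the sets $W_J$.

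Each term of
$$\Phi(t)=\sum_{i=1}^m\log\big(t\,\bar x^{(t)}_i\big)$$
is nondecreasing in $t$. Between visits to two different sets $W_J$, the difference of some two terms changes by at least $\lambda$, so $\Phi$ rises by at least $\lambda$. At the first visit $\Phi\ge m\log R$, and throughout $\Phi\le m\log T$. Hence
$$V\le1+\frac m\lambda\log\frac TR.$$

If the reference run avoids $W_J$, then by Lemma A.2 and induction on $t$ it is also the run in game $J$. By Lemma A.4, it then succeeds in game $J$ only if its output lies in $W_J$. So each seed succeeds in at most $V+1$ games.

A success probability of at least $1/2$ therefore forces $2+\frac m\lambda\log(T/R)\ge K/2$, which is (3). This proves parts 2 and 3. ∎

A single best-response query visits at most one set $W_J$. The same coupling therefore shows that these games need at least $K/2-1$ queries, as claimed in Section 1.1.

### A.3 Proof of Theorem 4.3

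**The construction.** Put $\ell=n-2$ and $\rho=\min\{1/4,\,1/(2000\,\varepsilon n)\}$, so that $\rho\ge1/(5n)$. Write $x=(x_0,y)$, where the coordinates of $y$ form two groups $G_0$ and $G_1$, each of size $6\ell^2$. Let $|y|$ be the total mass of $y$, let $y(G)$ be its mass on $G$, and let $e_v$ be the unit vector at $v$.

Fix $v_1\in G_1$. Draw a uniformly random sequence of distinct coordinates $v_1,\dots,v_\ell$ with $v_i\in G_{i\bmod2}$. The agent's actions are $-1,0,\dots,\ell$, with ideal utilities
$$u_{-1}=|y|-\rho,\qquad u_0=\rho-|y|,\qquad u_i=\tfrac32y_{v_i}+\tfrac54y_{v_{i+1}}-|y|\quad(1\le i\le\ell),$$
where $y_{v_{\ell+1}}$ means $0$.

Rescale by $u\mapsto(2+u)/4$, and apply Lemma A.1 with $\kappa=\rho/800$ to this family of at most $m^\ell$ matrices. This gives $\log D$ and $\log(1/\underline\sigma)$ polynomial in $n$. In the original scale, every comparison between two actions changes by at most $\beta=\rho/100$.

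Put $c=100\varepsilon\le1/4$ and $a_i=\frac14+10c\rho(i+1)$. The principal's utilities are $U_1(x,\ell)=1$ and
$$U_1(x,-1)=a_{-1}-c|y|,\qquad U_1(x,0)=a_0+cy_{v_1},\qquad U_1(x,i)=a_i-c\,y(G_{i\bmod2})\quad(1\le i<\ell).$$
Since $10c\rho\le1/(2n)$, the displayed utilities lie in $[0,3/4]$. They do not depend on the random sequence.

**The polytopes.** Let $x\in P_i$ with $i\ge1$. Then $\big||y|-\rho\big|-\beta\le u_i\le|y|/2$, which gives
$$0.66\rho\le|y|\le2.02\rho,\qquad y_{v_i}+y_{v_{i+1}}\ge\tfrac23(|y|-\beta)\ge0.65|y|.\tag{7}$$
Suppose also that $i<\ell$. Comparison with action $i+1$ gives $y_{v_{i+1}}\le6y_{v_i}+4\beta$. Comparison with action $0$ gives $\frac32y_{v_i}+\frac54y_{v_{i+1}}\ge\rho-\beta$. Together these imply
$$y_{v_i}\ge(\rho-6\beta)/9>\rho/10.\tag{8}$$
On $P_0$, comparisons with actions $-1$ and $1$ give
$$|y|\le1.01\rho,\qquad y_{v_1}\le0.7\rho.\tag{9}$$

Define *targets* $z_b\in\Delta$ by their $y$-parts: $0$ for $b=-1$, then $0.9\rho\,e_{v_1}$ for $b=0$, and $\rho\,e_{v_{b+1}}$ for $1\le b<\ell$. Substitution gives two facts about the ideal utilities at $z_b$:

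- Action $b+1$ leads every other action by at least $\rho/4$.
- Action $b$ leads every lower-numbered action by at least $\rho/5$.

Action $-1$ leads by at least $1/4$ at $y=e_{v_1}$. Mixing any of these points with the uniform strategy, at weight $\rho/100$, changes each comparison by at most $\rho/25$. So every action is the unique best response at a point whose coordinates are all at least $R=\rho/(100m)$. This proves part 1.

For part 2, suppose $P_i$, with $i\ge1$, comes within $\rho/10$ of $x$. By (7), the function $y_{v_i}+y_{v_{i+1}}-|y|/2$ is at least $0.099\rho$ on $P_i$. It is $\frac12$-Lipschitz in $\ell_1$, so it is positive at $x$. The sets $\{v_i,v_{i+1}\}$ for such $i$ thus each carry more than half of $|y|$, and they intersect pairwise. Hence there are at most two such $i$. Counting $-1$ and $0$ gives at most four polytopes.

**Lemma A.5.** For every $\delta\in(0,1]$, every $(\varepsilon,\delta)$-LSE lies in $P_\ell$.

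*Proof.* Let $x\notin P_\ell$, and let $b<\ell$ attain $f(x)$.

*Case $\delta\ge10\rho$.* If $|y|\le0.4\delta$, then $\|x-z_{\ell-1}\|_1\le2|y|+2\rho\le\delta$, and moving to $z_{\ell-1}$ gains at least $1/4$. Otherwise move mass $\delta/10$ from $y$ to $x_0$. Both endpoints have $|y|>3\rho$, so by (7) and (9) their only best response is $-1$. The gain is $c\delta/10>\varepsilon\delta$.

*Case $\delta<10\rho$.* We first claim that
$$U_1(z_b,b)-U_1(x,b)>\varepsilon\|z_b-x\|_1.\tag{10}$$
For $b=-1$, the two sides are $c|y|$ and $2\varepsilon|y|$, and $|y|>0$. For $b\ge0$, the left side is at least $c\rho/10=10\varepsilon\rho$ by (8) and (9), while $\|z_b-x\|_1\le6.04\rho$.

Move from $x$ toward $z_b\notin P_b$, and let $x'$ be the last point of the segment that lies in $P_b$. If $\|x'-x\|_1\ge\delta$, then by (10) the point at distance $\delta$ gains more than $\varepsilon\delta$.

Otherwise, some action $b'\in\mathrm{BR}(x')$ overtakes $b$ just after $x'$. The agent weakly prefers $b$ to every lower-numbered action at both $x$ and $z_b$, and hence on the whole segment. So $b'>b$, and therefore $|y'|\le2.02\rho$.

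If $b'=\ell$, moving to $x'$ gains at least $1/4$. If $b'<\ell$, then
$$f(x')-f(x)\ge U_1(x',b')-U_1(x',b)\ge10c\rho-2c|y'|\ge500\varepsilon\rho>\varepsilon\delta.\qquad∎$$

**Counting rounds.** Call a coordinate $v$ *heavy* at $x$ if $|y|\ge\rho/2$ and $y_v\ge|y|/4$.

The cumulative mass $t|\bar y^{(t)}|$ is nondecreasing, and it lies in $[\rho/2,T]$ whenever some coordinate is heavy. Suppose a coordinate is heavy while this mass is in $[A,2A)$. That coordinate has cumulative mass at least $A/4$ from then on, so there are at most eight such coordinates. Including the output, at most
$$q=8\log_2(4T/\rho)+4$$
distinct coordinates are ever heavy.

Let a *probe* of $v$ reveal whether $v=v_i$ for some $i$, and if so reveal $i$ and the neighbors of $v_i$ in the sequence. By (7), if $i\ge1$ is a best response, then $v_i$ or $v_{i+1}$ is heavy, and probing it determines column $i$. Probing every heavy coordinate therefore suffices to simulate the agent. By Lemma A.5 and (7), $v_\ell$ is heavy at a successful output. So a successful principal yields a procedure that probes $v_\ell$ within $q$ probes.

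Call a probe *lucky* if it hits a member of the sequence that has not yet been revealed, where $v_1$ counts as revealed. Without a lucky probe, reaching $v_\ell$ takes at least $\ell$ probes.

Condition on a history of fewer than $\ell$ probes, none of them lucky. The unrevealed suffix is then uniform among the admissible sequences that avoid at most $2\ell$ known coordinates. The next probe is lucky with probability at most $\ell/(6\ell^2-2\ell)\le1/(4\ell)$.

If $q<\ell$, the principal thus succeeds with probability at most $1/4$. Hence $q\ge\ell$, which gives
$$T\ge\frac\rho4\,2^{(n-6)/8}\ge\frac{2^{n/8}}{40n}.$$
This proves part 3. ∎
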